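# How much must guidance distort? An exact answer on the line and a counterexample in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two classes have disjoint supports, the tilted distribution that diffusion guidance is meant to sample is the conditional distribution itself. Chidambaram, Gatmiry, Chen, Lee and Lu showed that on the line the guided ODE misses it when the guidance weight $w$ is very large. They asked for analogues for bounded densities on disjoint convex bodies.

On the line, we determine the least possible total variation error for every $w>0$. It equals $\max_{0\le a\le1}\{a-a(2a/(1+a))^w\}$. In high dimension, we show that no such bound survives. We construct smooth densities on two disjoint boxes for which the guided ODE samples the conditional distribution to within $\varepsilon$ in total variation, simultaneously for all $w\le W$. Here $\varepsilon$ and $W$ are arbitrary. Finally, a dimension-free lower bound shows that any such example needs a small relative margin, and that $\varepsilon=0$ is impossible.

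## 1 Introduction

Let $P=\frac12P^++\frac12P^-$ be a mixture of two classes. Diffusion guidance [2, 3] with weight $w$ is a heuristic for sampling the tilted density proportional to $p(x)\,p(+\mid x)^{1+w}$. It runs the probability flow ODE with the score obtained by first adding noise and then tilting. These two operations do not commute, so there is no reason for the output to be correct. That observation alone does not bound the error from below. This paper studies the following question:

*How close to its target can the output of guidance be?*

**A motivating example.** Let $P^+$ and $P^-$ be uniform on $[1,2]$ and $[-2,-1]$. The likelihood takes only the values $0$ and $1$, so the tilted distribution is $P^+$ for every $w\ge0$. Chidambaram et al. [1] proved that the guided sample nevertheless lands within $O(1/\sqrt{\ln w})$ of the point $2$ with high probability.

Their theorem assumes comparable densities on mirror-image intervals, and it is informative only when $\ln w>1024$. They leave open both smaller weights and higher dimensions. It is natural to guess that disjointness alone forces some distortion at every $w>0$, and nearly total distortion at large $w$. We show that this guess is true on the line and false in general.

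Call $(P^+,P^-)$ *admissible* if the two laws are supported on disjoint convex bodies, with densities that are smooth and bounded above and below by positive constants there. Let $\rho$ be the output law of the guided ODE with exact scores, started from pure noise. Define
$$\delta_d(w)=\inf\{\mathrm{TV}(\rho,P^+):(P^+,P^-)\text{ admissible in }\mathbb R^d\},\qquad \Psi_w(a)=a\Big(\frac{2a}{1+a}\Big)^w .$$

**Theorem 1 (The line; see Theorem 4).** *For every $w>0$,*
$$\delta_1(w)=\max_{0\le a\le1}\big(a-\Psi_w(a)\big).$$

For example, $\delta_1(1)=3-2\sqrt2\approx0.17$, and $\delta_1(w)=1-(2+o(1))\ln w/w$ as $w\to\infty$. The proof gives a sharp bound on how far every quantile must move away from the other class.

**Theorem 2 (High dimension).** *For all $\varepsilon,W>0$ there are a dimension $d$, a cube $Q\subset\mathbb R^{d-1}$ and an admissible pair on $[1,2]\times Q$ and $[-2,-1]\times Q$ such that*
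$$\mathrm{TV}(\rho,P^+)\le\varepsilon\qquad\text{for all }w\in[0,W].$$
*For these $w$, at every noise level, the law of the particle is also within $\varepsilon$ in total variation of the noised-then-tilted distribution. Under each class, the first coordinate is uniform and independent of the others.*

Appending an independent uniform coordinate to both classes does not change the error. Hence $\delta_d(w)\to0$ as $d\to\infty$, for every $w$. In this example, strong guidance causes no statistically detectable loss of diversity or drift toward the boundary.

The bound concerns the entire output vector. Protecting only a marginal is easy: take two product distributions that differ only in a label coordinate, and discard that coordinate. Theorem 1 then shows that the full vector has error at least $\delta_1(w)$. Theorem 2 discards nothing, uses full-dimensional densities, and keeps the standard isotropic noise and a constant weight.

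**Theorem 3 (Margin).** *There is an absolute constant $C$ such that the following holds in every dimension. If the supports of an admissible pair lie in a unit ball and are at distance at least $\gamma$, then for every $w>0$,*
$$\mathrm{TV}(\rho,P^+)\ge\exp\big(-C(w+1/w)/\gamma^4\big).$$

This bound is crude. It shows that Theorem 2 fails for $\varepsilon=0$, and that the diameter of $Q$ must diverge as $\varepsilon\to0$.

### 1.1 Related work

Wu et al. [4] studied classification confidence and entropy under guidance for Gaussian mixtures. Bradley and Nakkiran [5] gave Gaussian examples in which guidance misses the tilt. Cao, Wu and Chandramoorthy [6] proved convergence to the correct support for classes on compact convex sets. Pfrommer et al. [7] obtained closed forms, using quantiles in one dimension, when the unconditional law is replaced by a Gaussian. We know of no earlier lower bound on the error that is uniform over densities, and no earlier example like Theorem 2.

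**Comparison to Jiang and Ma [8].** These authors express the guided density as the tilted density times the exponential of a path integral. The same integrand appears in the Feynman–Kac weights of Skreta et al. [9]. This identity is our starting point, and we rederive it in Lemma 1. Jiang and Ma note that the correction is harmless if the score difference is constant in space. That cannot happen for two distinct classes of a mixture, because the likelihood is bounded. We instead make the path integral obey a law of large numbers.

**Comparison to Pavasovic et al. [10].** They find that the distortion of the guided *SDE* vanishes for Gaussian classes whose separation grows with the dimension. There, fresh noise erases the effect of early guidance. The ODE is invertible and cannot forget in this way, and Theorem 1 holds however far apart the classes are.

**Other ingredients.** Matrix-valued noise schedules are studied in, for example, [11]. We use them only as an intermediate step. We also use Doeblin's minorization argument and Le Cam's idea of local asymptotic normality [12]. The rotation in Section 4 was suggested by the quantum Zeno effect, in which many small projections turn a vector while barely changing its length.

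## 2 Preliminaries and proof overview

### 2.1 Technical preliminaries

**Noised mixtures.** Let $P^\pm$ be compactly supported. Write $p^\pm_\tau$ for the density of $P^\pm*N(0,\tau I)$, and $p_\tau=\frac12(p_\tau^++p_\tau^-)$. Suppressing $\tau$, put
$$s^+=\nabla\ln p^+,\qquad s=\nabla\ln p,\qquad \ell=\ln\frac{p^+}{p^-},\qquad q=\frac1{1+e^\ell},\qquad h=\frac{p^+}{p}=2(1-q).$$
Let $\bar x^\pm$ be the posterior mean of the clean point under class $\pm$. Tweedie's formula gives
$$g:=\nabla\ln h=s^+-s=q(\bar x^+-\bar x^-)/\tau .$$
Each score is a conditional expectation of the noise, multiplied by $-1/\tau$. Jensen's inequality and $p^+\le2p$ therefore give
$$\|s^+\|_{L^4(p^+_\tau)}+\|s\|_{L^4(p^+_\tau)}\le C\sqrt{d/\tau}.\tag{1}$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**The guided ODE.** The sampler solves, with $\tau$ decreasing,
$$\dot X_\tau=-\tfrac12\,(s^++wg)(X_\tau).\tag{2}$$
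In the variables $v=\tau^{-1/2}$ and $\xi=vX_\tau$, this becomes
$$\frac{d\xi}{dv}=\bar x^++wq(\bar x^+-\bar x^-),\qquad \xi(0)=z\sim N(0,I).\tag{3}$$
The posterior weight of a clean point $x$ is proportional to $e^{v\langle\xi,x\rangle-v^2|x|^2/2}$. So the right side of (3) is bounded and smooth, including at $v=0$, and defines a flow of diffeomorphisms. The sampler commutes with translations and dilations of the data.

Let $\rho_\tau$ be the density of $X_\tau$, and define
$$c=\frac{w(w+1)}2,\qquad A_\tau=\int_\tau^\infty|g_u(X_u)|^2\,du,\qquad Z_\tau=\int p^+_\tau h_\tau^w,\qquad \mu_\tau=\frac{p^+_\tau h^w_\tau}{Z_\tau}.$$
We call $A_\tau$ the *action*. The density $\mu_\tau$ is the noised-then-tilted distribution of Theorem 2.

**Lemma 1 (Density formula; cf. [8]).** *For $w\ge0$ and $\tau>0$,*
$$\rho_\tau(X_\tau)=(p_\tau^+h_\tau^w)(X_\tau)\,e^{-cA_\tau}.\tag{4}$$
*Consequently $\rho_\tau\le2^wp^+_\tau$, and $Z_\tau=\mathbb Ee^{cA_\tau}\in[1,2^w]$ is nonincreasing in $\tau$. The limit $X_0$ exists almost surely, and its law satisfies $\rho\le2^wP^+$. Moreover,*
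$$\mathrm{TV}(\rho_\tau,\mu_\tau)\le\mathbb E(\ln Z_\tau-cA_\tau)_+,\qquad \mathrm{TV}(\rho,P^+)\le\mathbb E(1-2^{-w}e^{cA_0})_+ .\tag{5}$$

*Proof.* For later use, suppose more generally that $\partial_\tau p^\pm=\frac12\operatorname{div}(\Gamma_\tau\nabla p^\pm)$, where $\Gamma_\tau\succeq0$ is constant in space. Let the velocity be $b=-\frac12\Gamma(s^++wg)$, and write $|u|_\Gamma^2=u^\top\Gamma u$. We have $\partial_\tau\ln p=\frac12(\operatorname{div}\Gamma s+|s|^2_\Gamma)$, and likewise for $p^+$. Also,
$$(1+w)|s^+|_\Gamma^2-w|s|_\Gamma^2=|s^++wg|_\Gamma^2-2c|g|_\Gamma^2 .$$
Thus $\nu=p^+h^w$ satisfies $\partial_\tau\nu+\operatorname{div}(\nu b)=-c|g|_\Gamma^2\,\nu$. The transported density satisfies the same equation with right side zero. Hence
$$\frac d{d\tau}\ln\frac{\rho_\tau}{p^+_\tau h_\tau^w}(X_\tau)=c\,|g|^2_\Gamma .\tag{6}$$

Now take $\Gamma=I$. In the variables of (3), all the densities are continuous at $v=0$ and equal the standard Gaussian there. So the ratio in (6) tends to $1$ as $\tau\to\infty$, which gives (4) and the claims about $\rho_\tau$ and $Z_\tau$.

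By (1) and $\rho_\tau\le2^wp^+_\tau$, we have $\mathbb E\int_0^1|\dot X_\tau|\,d\tau<\infty$. So $X_0$ exists, and the domination passes to the weak limit. Finally, (4) gives
$$\mathrm{TV}(\rho_\tau,\mu_\tau)=\mathbb E(1-e^{cA_\tau}/Z_\tau)_+,\qquad \mathrm{TV}(\rho_\tau,p^+_\tau)\le\mathbb E(1-2^{-w}e^{cA_\tau})_+ .$$
To obtain (5), use $1-e^{-u}\le u$ and the lower semicontinuity of total variation under weak convergence. ∎

**Finite horizons.** The sampler of [1] with horizon $T$ is a rescaling of (2), started at $\tau=e^{2T}-1$ from $N(0,(1+\tau)I)$. By (4),
$$\mathrm{TV}(\rho_\tau,p^+_\tau)\le\mathbb E_{p_\tau^+}|h_\tau^w-1|.\tag{7}$$
This tends to zero as $\tau\to\infty$, as does $\mathrm{TV}(p_\tau^+,N(0,(1+\tau)I))$. So for each fixed pair, our bounds on the output law hold at horizon $T$ up to an error that vanishes as $T\to\infty$, uniformly for bounded $w$.

### 2.2 Intuition for the two regimes

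On the line, guidance always pushes in the same direction. This yields a monotone quantity: the formula for the tilt, with distribution functions in place of densities.

For the counterexample, (4) shows that we need almost all trajectories to accumulate nearly the same action. We arrange for the direction that distinguishes the classes to keep turning into new coordinates, while the classes separate very slowly. The action is then an average along a mixing Markov chain, so it concentrates.

Section 4 achieves this for two Gaussians with anisotropic noise. Section 5 builds the anisotropy into the data, using the fact that isotropic noise damps different Fourier modes at different rates.

## 3 Separated classes on the line

**Theorem 4.** *Let $w>0$. Let $P^\pm$ be compactly supported on $\mathbb R$, with $\max\operatorname{supp}P^-<\min\operatorname{supp}P^+$. Suppose that the distribution function $F^+$ of $P^+$ is continuous. Then*
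$$\mathbb P\big(F^+(X_0)\le a\big)\le\Psi_w(a)\qquad(0\le a\le1),$$
*and no value of $\Psi_w$ can be lowered. There are admissible pairs, satisfying Assumption 1 of [1], whose error $\mathrm{TV}(\rho,P^+)$ is arbitrarily close to $\max_a(a-\Psi_w(a))$.*

We write $\Psi=\Psi_w$ and use its formula on all of $[0,\infty)$.

### 3.1 The ODE in quantile coordinates

Let $U_\tau$ and $V_\tau$ be the distribution functions of $p_\tau^+$ and $p^-_\tau$, evaluated at $X_\tau$. Put $M=(U+V)/2$. The heat equation and (2) give
$$\dot U=-\tfrac w2\,p^+g,\qquad \dot M=-\tfrac{1+w}2\,pg .$$
Separation implies $g>0$. With $\lambda=e^\ell$, it follows that
$$\frac{dU}{dV}=\frac{w\lambda}{1+w+\lambda}\le w,\qquad \frac d{d\tau}\ln\frac{U^{1+w}}{M^w}=-c\,pg\Big(\frac hU-\frac1M\Big).\tag{8}$$
Note that $U^{1+w}/M^w=V\Psi(U/V)$.

### 3.2 The bound and its extremal distributions

**Lemma 2 (Every quantile moves).** *Almost surely, $\Psi(F^+(X_0))\ge\Phi(z)$.*

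*Proof.* Since $g>0$, the function $h$ is increasing. Therefore
$$U=\int_{-\infty}^{X_\tau}hp\le h(X_\tau)M.$$
By (8), $V\Psi(U/V)$ can only grow as $\tau$ decreases. As $\tau\to\infty$, both $U$ and $V$ tend to $\Phi(z)$, and $\Psi(1)=1$. As $\tau\to0$, the particle converges to a point of $\operatorname{supp}P^+$, so $V\to1$ and $U\to F^+(X_0)$. ∎

Equality would require $h$ to be constant to the left of the particle. This is nearly true when $P^+$ is spread over many scales.

**Lemma 3 (An extremal family).** *Let $P^-$ be the point mass at $0$, and let $P^+$ have density $1/(Kx)$ on $[1,e^K]$. For almost every $z$, with $a=\Psi^{-1}(\Phi(z))$, as the integer $K$ tends to infinity,*
$$F^+(X_0)\to a,\qquad \limsup\ 2^we^{-cA_0}\le\Psi'(a).$$

*Proof.* In the variables of (3), $V=\Phi(\xi)$ and
$$\lambda=\frac1K\int_v^{ve^K}e^{\xi u-u^2/2}\frac{du}u,\qquad U=\frac1K\int_v^{ve^K}\Phi(\xi-u)\frac{du}u .$$
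Fix $C>|z|$ and put $b(v)=P^+(x\le1/v)$. The functions $e^{\xi u-u^2/2}-\mathbf 1_{u\le1}$ and $\Phi(\xi-u)-\Phi(\xi)\mathbf 1_{u\le1}$ have bounded norms in $L^1((0,\infty),du/u)$ for $|\xi|\le C$. So in that range, uniformly in $v$,
$$\lambda=b(v)+O_C(1/K),\qquad U/V=b(v)+O_C(1/K).$$

*The endpoint.* Along the trajectory, $\xi$ increases from $z$ to $\infty$. Let $v_C$ be the time at which it equals $C$. Until then, the first equation of (8) holds with $\lambda=U/V+O_C(1/K)$. With $\lambda=U/V$ exactly, that equation conserves $V\Psi(U/V)$. By Grönwall's inequality, at time $v_C$ the three numbers $\lambda$, $b$ and $U/V$ converge to
$$a_C=\Psi^{-1}\big(\Phi(z)/\Phi(C)\big).$$
Since $dU/dV\le w$, at all later times
$$U\le a_C+w(1-\Phi(C))+o(1).\tag{9}$$
Letting $C\to\infty$ and using Lemma 2 proves the first claim.

*The action.* Take $C$ large enough that $a_C+w(1-\Phi(C))<1$. Since $b(v_C)\to a_C<1$, we have $v_Ce^K\to\infty$. Suppose that the particle were at or beyond the midpoint $(1+e^K)/2$ at some $v\ge v_C$. Then
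$$U\ge P^+(x\le e^K/4)\,\Phi(v_Ce^K/4)=1-o(1),$$
contradicting (9). So for large $K$, the particle stays left of the midpoint after $v_C$. Differentiating the integral for $\lambda$ shows that there $\partial_v\ell\le0$ at fixed $\xi$.

Since $\bar x^-=0$, we have
$$\frac{d\xi}{dv}=\frac{(1+wq)\,\partial_\xi\ell}v,\qquad \frac{dA}{dv}=\frac{2q^2(\partial_\xi\ell)^2}v.$$
Direct differentiation gives
$$\Psi'(\lambda)=\Big(\frac{2\lambda}{1+\lambda}\Big)^w\Big(1+\frac w{1+\lambda}\Big),\qquad \frac d{d\ell}\ln\Psi'(e^\ell)=\frac{2cq^2}{1+wq}.\tag{10}$$
Hence, for $v\ge v_C$,
$$c\,\frac{dA}{dv}=\frac{2cq^2}{1+wq}\,\partial_\xi\ell\,\frac{d\xi}{dv}\ \ge\ \frac d{dv}\ln\Psi'(\lambda).$$
As $v\to\infty$, the particle approaches $[1,e^K]$, so $\lambda\to\infty$ and $\Psi'(\lambda)\to2^w$. Integrating gives $2^we^{-cA_0}\le\Psi'(a_C+o(1))$. Now let $C\to\infty$. ∎

*Proof of Theorems 4 and 1.* Since $\Phi(z)$ is uniform, Lemma 2 gives the stated inequality, and Lemma 3 shows that it is sharp. The set $\{F^+\le a\}$ has $P^+$-mass $a$. Thus $\mathrm{TV}(\rho,P^+)\ge a-\Psi(a)$ for every $a$.

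For the pairs in Lemma 3, the variable $a=\Psi^{-1}(\Phi(z))$ has density $\Psi'$ on $[0,1]$. The reverse Fatou lemma gives
$$\limsup_{K\to\infty}\mathbb E(1-2^{-w}e^{cA_0})_+\le\int_0^1(\Psi'-1)_+=\max_{0\le a\le 1}\,(a-\Psi(a)).$$
The last equality uses the convexity of $\Psi$, which follows from (10).

Finally, fix $K$ and approximate the point mass weakly by smooth positive densities on $[1-e^K,0]$. The vector field in (3) and the integrand of the action converge locally uniformly. So $A_\tau$ converges for each $z$ and each $\tau>0$. By (5) and $A_0\ge A_\tau$, the limit superior of the errors is at most $\mathbb E(1-2^{-w}e^{cA_\tau})_+$, computed for the point mass. Let $\tau\to0$ and then $K\to\infty$.

These approximating pairs are admissible. After translation by $-1/2$ they have comparable densities on mirror-image intervals, as Assumption 1 of [1] requires. ∎

## 4 Two Gaussians under anisotropic noise

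Fix $W$. A *schedule* consists of a vector $m\in\mathbb R^N$ and a continuous, piecewise smooth path of matrices $S_\tau\succ0$, $\tau\in[\tau_0,\tau_1]$, with $\dot S_\tau\succeq0$. Its noised classes are $N(0,S_\tau)$ and $N(-m,S_\tau)$. We mark the quantities of this model with hats:
$$\hat\ell(y)=m^\top S^{-1}(y+m/2),\qquad \hat q=\frac1{1+e^{\hat\ell}},\qquad\hat h=2(1-\hat q),\qquad\hat g=\hat qS^{-1}m .$$
Its guided ODE and action, started from $y_{\tau_1}=y$, are
$$\dot y_\tau=\tfrac12\dot S\big(S^{-1}y_\tau-w\hat g(y_\tau)\big),\qquad \hat A_\tau(y)=\int_\tau^{\tau_1}(\hat g^\top\dot S\hat g)(y_u)\,du .\tag{11}$$
Let $\hat Z_\tau=\mathbb E_{N(0,S_\tau)}\hat h_\tau^w$. This lies in $[1,2^w]$, by Jensen's inequality and $\hat h\le2$.

Take $y\sim N(0,S_{\tau_1})$. Call the schedule *$\varepsilon$-good* if each of
$$\mathbb E|\hat h_{\tau_1}(y)^w-1|,\qquad w\ln2-\ln\hat Z_{\tau_0},\qquad\mathbb E\big(\ln\hat Z_\tau-c\hat A_\tau(y)\big)_+\tag{12}$$
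has supremum less than $\varepsilon$ over $w\in[0,W]$ and $\tau\in[\tau_0,\tau_1]$. The three conditions say that the classes start nearly identical, that they end nearly disjoint, and that guidance tracks the tilt in between.

**Proposition 5.** *For every $\varepsilon>0$ there is an $\varepsilon$-good schedule.*

### 4.1 Turning a curve into a schedule

Use reverse time $t=-\tau\in[1,N]$, and let primes denote derivatives in $t$. For a parameter $r>0$, define a curve in $\mathbb R^N$ by
$$f(t)=r\sqrt{t/N}\,\Big(\cos\tfrac{\pi(t-j)}2\,e_j+\sin\tfrac{\pi(t-j)}2\,e_{j+1}\Big),\qquad t\in[j,j+1].$$
Then $\langle f,f'\rangle=r^2/(2N)>0$. Put $B=f'f'^\top/\langle f,f'\rangle\succeq0$, so that $Bf=f'$.

Solve $G'=-GB$ with $G(N)=I$, and set $S=GG^\top$. Then $\dot S=2GBG^\top\succeq0$. Also $(Gf)'=0$, so $m=Gf$ is constant. This defines a schedule.

Substituting $\xi=G^{-1}y$ in (11) gives $\xi'=B\xi-B(\xi-w\hat qf)$. Therefore
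$$\xi'=w\hat qf',\qquad \hat\ell=\langle f,\xi\rangle+\tfrac12|f|^2,\qquad\hat A=\frac{r^2}N\int_1^t\hat q^2,\qquad\xi(1)=z\sim N(0,I_N).\tag{13}$$

### 4.2 Concentration of the action

**Lemma 4.** *There is $\kappa=\kappa(r,W)>0$ such that $\operatorname{Var}\hat A\le3r^4/(\kappa N)$ for all $w\in[0,W]$ and $t\in[1,N]$.*

*Proof.* On $[j,j+1]$, equation (13) involves only the coordinates $j$ and $j+1$. Coordinate $j+1$ has not moved before time $j$. So $\chi_j=\xi_j(j)$ is a Markov chain:
$$\chi_1=z_1,\qquad\chi_{j+1}=T_j(\chi_j,z_{j+1}).$$

Fix $x$ and write $T=T_j(x,\cdot)$. On $[j,j+1]$, the coordinate $f_{j+1}$ increases from $0$ to at most $r$. Hence $u\le T(u)\le u+Wr$. Since $|\nabla_\xi\hat q|\le r/4$ and $\int_j^{j+1}|f'|\le3r$, Grönwall's inequality shows that $T$ is $e^{Wr^2}$-Lipschitz. In particular, $T$ is onto.

For a Borel set $E\subset[0,1]$, the preimage $T^{-1}E$ therefore lies in $[-Wr,1]$ and has measure at least $e^{-Wr^2}|E|$. Thus, for all $x$ and $j$,
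$$\mathbb P(\chi_{j+1}\in E\mid\chi_j=x)\ge\kappa|E|,\qquad\kappa=e^{-Wr^2}\phi(1+Wr).$$
It follows that each transition contracts the oscillation of bounded functions by a factor $1-\kappa$.

Let $I_j\in[0,1]$ be the integral of $\hat q^2$ over $[j,j+1]\cap[1,t]$. It is a function of $(\chi_j,z_{j+1})$. For $i<j$, the variable $I_i$ is determined by $z_1,\dots,z_{i+1}$. The conditional mean of $I_j$ given these variables is a function of $\chi_{i+1}$ with oscillation at most $(1-\kappa)^{j-i-1}$. This bounds $|\operatorname{Cov}(I_i,I_j)|$. Summing gives
$$\operatorname{Var}\sum_jI_j\le N(1+2/\kappa)\le3N/\kappa.\qquad∎$$

*Proof of Proposition 5.* Under $N(0,S)$, the variable $\hat\ell$ has law $N(|f|^2/2,|f|^2)$. At the clean end, $|f|=r$. So $2^{-w}\hat Z_{\tau_0}\ge\mathbb E(1-\hat q)^W\to1$ as $r\to\infty$, regardless of $N$. Fix $r$ so that the second quantity in (12) is small enough. Constants below depend only on $r$ and $W$.

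At the noisy end, $|f|=r/\sqrt N$. Since $|\hat h^w-1|\le W2^W|\hat\ell|$, the first quantity is $O(N^{-1/2})$.

Equation (6) with $\Gamma=\dot S$ gives
$$\hat Z_\tau=\mathbb E\big[\hat h_{\tau_1}(y)^we^{c\hat A_\tau(y)}\big].$$
As $0\le\hat A\le r^2$, the preceding estimate and Lemma 4 yield $\hat Z_\tau=e^{c\mathbb E\hat A_\tau}+O(N^{-1/2})$. Applying Lemma 4 again shows that the third quantity is $O(N^{-1/2})$. Take $N$ large. ∎

## 5 Two boxes under isotropic noise

We now prove Theorem 2. We first put the schedule into a form that the ordinary heat equation can produce.

### 5.1 Reformulating the schedule

**Lemma 5 (Exponential schedules).** *For every $\varepsilon>0$ there is an $\varepsilon$-good schedule of the form*
$$S_\tau=\sum_{j=1}^Je^{\omega_j^2(\tau-1)}\Delta_j,\qquad\tau\in[\tau_0,1],\tag{14}$$
*with $0<\tau_0<1$, positive integers $\omega_j$, and matrices $\Delta_j\succeq0$.*

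*Proof.* Goodness is unaffected by an increasing change of time.

It is also stable under perturbations that are small uniformly for $S$ and in $L^1$ for $\dot S$. To see this, couple the initial conditions as $S_{\tau_1}^{1/2}z$. For $S$ in a compact set of positive definite matrices, $\hat g$ is bounded and Lipschitz in $y$, and its derivative in $S$ is $O(1+|y|)$. By Grönwall's inequality, the trajectories and actions in (11) change by $o(1)(1+|z|)$, uniformly in $w$ and $\tau$. The other ingredients of (12) depend continuously on $w$ and $m^\top S^{-1}m$.

We may therefore replace the schedule of Proposition 5 by a fine piecewise linear interpolation. After a change of time, it reads
$$S(t)=\sum_{j=1}^J\min\{1,(t-j+1)_+\}\,\Delta_j,\qquad t\in[1,J],$$
where $J\ge2$, $\Delta_1\succ0$ and $\Delta_j\succeq0$.

Take $\omega_j=\Lambda^j$ for a large integer $\Lambda$. Put $\beta_j(\tau)=e^{\omega_j^2(\tau-1)}$, and use $t=\sum_j\beta_j(\tau)$ as the time variable in (14). For $0\le i\le J$, at $\tau=1-\Lambda^{-2i-1}$ we have
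$$\beta_j=\exp(-\Lambda^{2(j-i)-1})\to\mathbf 1_{j\le i},\qquad t\to i\qquad(\Lambda\to\infty).$$
In particular, $t=1$ at some $\tau_0\in(0,1)$, and $t=J$ at $\tau=1$.

Each function $d\beta_j/dt$ takes values in $[0,1]$ and has total integral at most $1$. By the last display, its integral over $[j-1,j]$ tends to $1$. So it converges in $L^1$ to $\mathbf 1_{[j-1,j]}$. Thus (14), as a function of $t\in[1,J]$, converges to $S(t)$ in the required sense. ∎

### 5.2 Encoding the schedule in the data

Fix a schedule (14). Let $k=NJ$ and $H=[\Delta_1^{1/2}\ \cdots\ \Delta_J^{1/2}]\in\mathbb R^{N\times k}$. For each column $\alpha\le k$, let $\omega_\alpha$ now denote the frequency of its block. Then
$$S_\tau=HD_\tau H^\top,\qquad D_\tau=\operatorname{diag}\big(e^{\omega_\alpha^2(\tau-1)}\big).$$
The map $H$ is onto, so we can choose $\theta_*$ with $H\theta_*=-m$.

The construction has three parameters: a radius $R$ and integers $n$ and $L$. Under class $+$, draw $\theta$ uniformly from the ball of radius $R$ in $\ker H$. Under class $-$, add $\theta_*$ to such a draw. Define
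$$\Pi_\tau(x;\theta)=\prod_{\alpha\le k}\prod_{i\le n}\Big(1+\sqrt{2/n}\;D_{\tau,\alpha}^{-1/2}\,\theta_\alpha\cos(\omega_\alpha x_{\alpha i})\Big),\qquad \Pi^\pm_\tau=\mathbb E_\pm\Pi_\tau(\cdot\,;\theta).$$
These functions are $2\pi$-periodic in each coordinate and solve the heat equation $\partial_\tau\Pi=\frac12\Delta\Pi$. Take $n$ large enough that every factor lies in $[\frac12,\frac32]$ at $\tau=0$.

A data point is $(x_0,(x_{\alpha i}))\in\mathbb R^{1+nk}$. Under $P^\pm$, the coordinate $x_0$ is uniform on $\pm[1/L,2/L]$. Independently, $(x_{\alpha i})$ has density $(2\pi L)^{-nk}\Pi_0^\pm$ on $[0,2\pi L]^{nk}$. This pair is admissible. After dilation by $L$, it has the form stated in Theorem 2.

The Gaussian model will be carried by the statistics
$$\zeta_{\tau,\alpha}(x)=D_{\tau,\alpha}^{1/2}\sqrt{2/n}\,\sum_{i\le n}\cos(\omega_\alpha x_{\alpha i}),\qquad Y_\tau=H\zeta_\tau .$$
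Writing $\nabla Y$ for the Jacobian, define three errors:
$$\begin{aligned}
\mathcal E_1&=\partial_\tau Y-\tfrac12(\nabla Y)s^+-\tfrac12\dot SS^{-1}Y,\\
\mathcal E_2&=(\nabla Y)g-\dot S\hat g(Y),\\
\mathcal E_3&=|g|^2-\hat g(Y)^\top\dot S\hat g(Y).
\end{aligned}$$

**Lemma 6 (Simulation).** *There is a sequence of parameters $(R,n,L)$ along which the following hold for $x\sim p^+_\tau$, uniformly in $\tau\in[\tau_0,1]$:*

1. *The Wasserstein distance $W_1$ between the law of $Y_\tau(x)$ and $N(0,S_\tau)$ tends to zero.*
2. *$\ln h_\tau(x)-\ln\hat h_\tau(Y_\tau(x))\to0$ in probability.*
3. *$\mathbb E|\mathcal E_i|\to0$ for $i=1,2,3$.*

*Proof.* We let $L\to\infty$, then $n\to\infty$, then $R\to\infty$, and take a diagonal sequence. All estimates are uniform in $\tau$, because $D_\tau^{\pm1}$, $\dot D_\tau$ and $\tau^{\pm1}$ are bounded on $[\tau_0,1]$.

*Step 1: a large box behaves like a torus.* Under $p_\tau^+$, with probability tending to one, $|x_0|\le\sqrt L$ and every $x_{\alpha i}$ lies in $[\sqrt L,2\pi L-\sqrt L]$.

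On this set, extending the Gaussian convolution of $\Pi_0^\pm$ from the cube to the whole space changes it and its gradient by $o(1)$. The functions $\Pi^\pm_\tau$ are bounded below. Shifting the mean of $x_0$ by $O(1/L)$ changes its log-density and its score by $o(1)$. Hence, on this set,
$$\ln p^\pm_\tau(x)=\text{const}-\frac{x_0^2}{2\tau}+\ln\Pi_\tau^\pm(x)+o(1).$$
The constant is common to both classes, and the error is $o(1)$ together with its gradient.

By (1), the resulting convergence of the scores holds in $L^2(p_\tau^+)$. The map $Y$ is periodic and does not depend on $x_0$. Modulo $2\pi$, the vector $(x_{\alpha i})$ has density exactly $\Pi_\tau^+$ with respect to the uniform law on the torus. So in the limit $L\to\infty$, we may compute all quantities in the lemma on the torus, with $\Pi^\pm$ in place of $p^\pm$.

*Step 2: many weak coordinates behave like a Gaussian observation.* Constants in this step may depend on $R$, but not on $n$, $x$ or $\theta$. Put
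$$\eta=n^{-1/2}+\max_\alpha\Big|\frac2n\sum_i\cos^2(\omega_\alpha x_{\alpha i})-1\Big|\le2 .$$
Expanding the logarithm of each factor gives
$$\ln\Pi_\tau(x;\theta)=\theta^\top D^{-1}\zeta-\tfrac12\theta^\top D^{-1}\theta+O(\eta).$$
Direct differentiation gives
$$\nabla\ln\Pi_\tau(x;\theta)=(\nabla\zeta)^\top D^{-1}\theta+O(\eta),\qquad(\nabla\zeta)(\nabla\zeta)^\top=\dot D+O(\eta),\qquad\partial_\tau\zeta=\tfrac12\dot DD^{-1}\zeta .$$
The errors are in Euclidean or operator norm.

Let $\tilde p^\pm$ be the density of $\theta+N(0,D_\tau)$ on $\mathbb R^k$ under class $\pm$. Define $\tilde s^+,\tilde s,\tilde h,\tilde g$ from this pair as in Section 2.

The first expansion is the log-likelihood of this Gaussian model, up to $O(\eta)$ and a term independent of $\theta$. So $\ln h=\ln\tilde h(\zeta)+O(\eta)$, and the posteriors of $\theta$ in the two models differ by a factor $e^{O(\eta)}$. Since $\theta$ is bounded, their means differ by $O(\eta)$. Averaging $\nabla\ln\Pi$ over the posterior and using Tweedie's formula in the Gaussian model gives
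$$s^+=(\nabla\zeta)^\top\big(D^{-1}\zeta+\tilde s^+(\zeta)\big)+O(\eta),\qquad g=(\nabla\zeta)^\top\tilde g(\zeta)+O(\eta).$$
Both $D^{-1}\zeta+\tilde s^+$ and $\tilde g$ are bounded. Therefore $\mathcal E_i=\tilde{\mathcal E}_i(\zeta)+O(\eta)$, where
$$\begin{aligned}
\tilde{\mathcal E}_1&=-\tfrac12H\dot D\tilde s^+-\tfrac12\dot SS^{-1}H\zeta,\\
\tilde{\mathcal E}_2&=H\dot D\tilde g-\dot S\hat g(H\zeta),\\
\tilde{\mathcal E}_3&=\tilde g^\top\dot D\tilde g-\hat g(H\zeta)^\top\dot S\hat g(H\zeta).
\end{aligned}$$
These functions, and $\ln\tilde h(\zeta)-\ln\hat h(H\zeta)$, are Lipschitz in $\zeta$, because the posterior means and covariances of $\theta$ are bounded.

Given $\theta$, the coordinates $x_{\alpha i}$ are independent, and
$$\mathbb E\cos^2(\omega_\alpha x_{\alpha i})=\tfrac12,\qquad\mathbb E\zeta_\alpha=\theta_\alpha,\qquad\operatorname{Var}\zeta_\alpha=D_{\tau,\alpha}+O(1/n).$$
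Thus $\mathbb E\eta=O(n^{-1/2})$.

We now use the $L^1$ Berry–Esseen bound [13]. It states that a sum of independent centered variables with total variance one is, in $W_1$, within an absolute constant times the sum of their third absolute moments from $N(0,1)$. Apply it to each $\zeta_\alpha$, given $\theta$. The law of $\zeta$ is then within $O(n^{-1/2})$ of $\tilde p^+$ in $W_1$. So in the limit $n\to\infty$, it suffices to treat the tilded quantities with $\zeta\sim\tilde p^+$.

*Step 3: a wide prior hides everything except $H\zeta$.* Write $\zeta=\theta+\nu$ with $\nu\sim N(0,D)$. Then $H\zeta=H\nu$ has law exactly $N(0,S)$, which proves the first claim.

Let $\phi_D$ and $\phi_S$ be the centered Gaussian densities with these covariances. Integration over a fiber of $H$ gives
$$\int_{\ker H}\phi_D(\zeta-u)\,du=c_H\phi_S(H\zeta),\qquad\int_{\ker H}\phi_D(\zeta-\theta_*-u)\,du=c_H\phi_S(H\zeta+m),$$
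where $c_H=\sqrt{\det HH^\top}$. Up to a common factor, $\tilde p^\pm(\zeta)$ are the same integrals restricted to $|u|\le R$.

With probability tending to one, $|\theta|\le R-\sqrt R$. On that event, for $\nu$ in any fixed bounded set, the omitted integrals and their gradients tend to zero, while the full integrals are bounded below. Hence, in probability,
$$\ln\tilde h-\ln\hat h(H\zeta)\to0,\qquad\tilde s^++H^\top S^{-1}H\zeta\to0,\qquad\tilde g-H^\top\hat g(H\zeta)\to0 .$$
The first limit proves the second claim.

As in (1), $\tilde s^+$ and $\tilde s$ are conditional expectations of $-D^{-1}\nu$. They are therefore bounded in $L^4(\tilde p^+)$, uniformly in $R$. So the last two limits hold in $L^2$. Since $H\dot DH^\top=\dot S$, each $\tilde{\mathcal E}_i$ tends to zero in $L^1$. ∎

### 5.3 Comparing the guided trajectories

*Proof of Theorem 2.* Apply Lemma 6 to an $\varepsilon$-good schedule from Lemma 5. All $o(1)$ terms refer to the resulting sequence of pairs. They are uniform in $w\in[0,W]$ and $\tau\in[\tau_0,1]$.

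We have
$$|h^w-\hat h(Y)^w|\le2^W\min\{1,W|\ln h-\ln\hat h(Y)|\},$$
and $\hat h^w$ is uniformly Lipschitz. Claims 1 and 2 of Lemma 6, together with (7) and (12), give
$$Z_\tau=\hat Z_\tau+o(1),\qquad\ln Z_1\le\varepsilon+o(1),\qquad\mathrm{TV}(\rho_1,p_1^+)\le\varepsilon+o(1).\tag{15}$$

Let $X_\tau$ be the true guided trajectory, and put $y_\tau=Y_\tau(X_\tau)$. By the chain rule,
$$\dot y_\tau=\tfrac12\dot S\big(S^{-1}y_\tau-w\hat g(y_\tau)\big)+\big(\mathcal E_1-\tfrac w2\mathcal E_2\big)(X_\tau).$$
Since $\rho_\tau\le2^Wp_\tau^+$, claim 3 gives
$$\mathbb E\int_{\tau_0}^1|\mathcal E_i(X_\tau)|\,d\tau=o(1),\qquad i=1,2,3.$$
The vector field and the action integrand in (11) are Lipschitz, with constants that depend only on the schedule and $W$. By Grönwall's inequality,
$$\mathbb E\Big|\int_\tau^1|g_u(X_u)|^2du-\hat A_\tau(y_1)\Big|=o(1).\tag{16}$$

The function $y\mapsto(\ln\hat Z_\tau-c\hat A_\tau(y))_+$ is uniformly Lipschitz and takes values in $[0,W]$. By (12), its mean under $N(0,S_1)$ is less than $\varepsilon$. By claim 1 and (15), its mean at $y_1$ is at most $(1+W)\varepsilon+o(1)$. The full action $A_\tau$ is at least the integral in (16). Hence
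$$\mathbb E(\ln Z_\tau-cA_\tau)_+\le(1+W)\varepsilon+o(1),\qquad\tau\in[\tau_0,1].\tag{17}$$

It remains to cover the other noise levels. For $\tau>1$, we have $\ln Z_\tau\le\ln Z_1\le\varepsilon+o(1)$. For $0\le\tau<\tau_0$, use $A_\tau\ge A_{\tau_0}$, the second condition in (12), and (17) to obtain
$$\mathbb E(w\ln2-cA_\tau)_+\le(2+W)\varepsilon+o(1).$$
Recall that $\ln Z_\tau\le w\ln2$. By (5), both $\sup_{\tau>0}\mathrm{TV}(\rho_\tau,\mu_\tau)$ and $\mathrm{TV}(\rho,P^+)$ are at most $(2+W)\varepsilon+o(1)$.

To finish, replace $\varepsilon$ by $\varepsilon/(3+W)$, choose a pair far enough along the sequence, and dilate it by $L$. ∎

## 6 Impact of the margin

We show that, given a margin, seeds far on the wrong side accumulate too much action.

*Proof of Theorem 3.* We first extend (4) to $\tau=0$. Since $\rho\le2^wP^+$, the point $X_0$ lies almost surely in the interior of the target body. Near an interior point, $p_\tau^\pm$ and their spatial derivatives are continuous up to $\tau=0$, with $p^+_0>0$ and $p_0^-=0$. So the vector field in (2) is regular there.

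It follows that $z\mapsto X_0$ is an injective local diffeomorphism on an open set of full measure. On that set, (4) passes to the limit:
$$(p_0^+/\rho)(X_0)=2^{-w}e^{cA_0}.$$
This ratio exceeds $2$ when $A_0\ge2/w$. Therefore
$$\mathrm{TV}(\rho,P^+)\ge\mathbb E(2^{-w}e^{cA_0}-1)_+\ge\mathbb P(A_0\ge2/w).\tag{18}$$

Center the unit ball at the origin. By convexity, there is a unit vector $e$ with $\langle e,x-x'\rangle\ge\gamma$ for all $x\in\operatorname{supp}P^+$ and $x'\in\operatorname{supp}P^-$. In the variables of (3), $\nabla_\xi\ell=v(\bar x^+-\bar x^-)$. Hence
$$|\nabla_\xi\ell|\le2v,\qquad\langle e,\nabla_\xi\ell\rangle\ge\gamma v,\qquad|\xi(v)-z|\le(1+2w)v,\qquad A_0\ge2\gamma^2\int_0^\infty q^2v\,dv .$$

Write $z=z_\perp+z_ee$. For independent $x\sim P^+$ and $x'\sim P^-$, Jensen's inequality gives
$$\mathbb Ee^{\ell(z_\perp,v)}\le\mathbb Ee^{v\langle z_\perp,x-x'\rangle+v^2/2}\le e^{3v^2}.$$
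So for each $v$, the inequality $\ell(z_\perp,v)\le3v^2+\ln4$ fails with probability at most $1/4$. Put $v_0^2=8/(\gamma^2w)$. By Markov's inequality, with probability at least $1/2$ it holds on at least half of $[v_0,2v_0]$.

Suppose in addition that $z_e\le-b$, where
$$b=\big(2(5+4w)v_0+2/v_0\big)/\gamma.$$
This event is independent of $z_\perp$. On the same half of $[v_0,2v_0]$,
$$\ell(\xi(v),v)\le(5+4w)v^2+\ln4-\gamma bv\le0 .$$
Thus $q\ge1/2$ there, and $A_0\ge\gamma^2v_0^2/4=2/w$. By (18), $\mathrm{TV}(\rho,P^+)\ge\Phi(-b)/2$. Since $\gamma\le2$, we have $1+b^2=O((w+1/w)/\gamma^4)$, which proves the theorem. ∎

## 7 Conclusion

On the line, the failure of guidance found in [1] occurs at every positive weight and for all separated densities, and Theorem 1 gives its exact minimum size. In high dimension, disjoint convex supports and bounded densities force no uniform amount of failure.

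The construction is an existence result. Its dimension and density ratio are enormous and depend on $\varepsilon$ and $W$. It says nothing about the limit $w\to\infty$ for a fixed pair. We do not know whether $\delta_d(w)>0$ for each fixed $d\ge2$, or whether log-concave classes obey a lower bound that is independent of both dimension and margin.
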